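\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\begin{document}
\title{Deviation-of-Information of Time-Triggered and Event-Triggered Systems: A Short Proof via Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deviation-of-information counts the sensor events that a remote monitor has not yet learned about. Noroozi and Fidler bounded the tail of its peak value for time-triggered and for event-triggered sampling, with a separate derivation for each policy. We give one short proof for both. It rests on the observation that the deviation can exceed a threshold only if a single message misses a random deadline. As in the original proof, inter-event times are iid, and the delay of a message is independent of later sensor events (of all sensor events if sampling is time-triggered). The deadline is then independent of the delay, and the theorem follows from its Laplace transform. For a stable max-plus server with independent, envelope-bounded service, one geometric series recovers the original constants. No separate analysis of the age-of-information is needed.
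\end{abstract}

\section{Introduction}
\label{sec:introduction}
A sensor counts random events and reports the count $C(t)$ to a monitor across a network. Message $n$ is sent at time $A(n)$ and delivered at time $D(n)$. A time-triggered sensor reports every $w$ units of time, and an event-triggered sensor reports at every $\alpha$th event. The monitor relies on message $n$ until message $n+1$ is delivered. By then, the time that has passed since $A(n)$ is the peak age-of-information (AoI) $\Delta(n)$, and the number of events since $A(n)$ is the peak deviation-of-information (DoI) $\Phi(n)$.

The main result of Noroozi and Fidler~\cite[Th.~1]{noroozi:doi} gives geometric tail bounds of $\Phi(n)$ for both policies if inter-event times are independent and identically distributed (iid). Their proof first expresses $\Phi(n)$ as the largest index at which a partial sum stays below a random level. This is done once for each policy, using the delay in one case and the AoI in the other. Delay and AoI are then bounded by two queueing calculations.

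We contribute a proof that needs neither expression and only one of the two calculations. To keep the DoI at or below $k$, it suffices that message $n+1$ is delivered before the $(k+1)$th event that is missing from message $n$. This sets a deadline for one message. Under the independence conditions used in~\cite{noroozi:doi}, which we state as Def.~\ref{def:nonanticipating}, the deadline is independent of the delay of that message. A single application of Markov's inequality then covers both policies, which differ only in the distribution of the deadline. We obtain the theorem for the same range of parameters and with the same constants.

Sec.~\ref{sec:relatedwork} names the sources of the ideas that we use, and Sec.~\ref{sec:sensormodel} fixes the model. The delay estimate that supplies the constants is proved in Sec.~\ref{sec:delay}. Sec.~\ref{sec:doi} contains the theorem, its proof, and a discussion of its assumptions. Sec.~\ref{sec:conclusion} concludes.

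\section{Related Work}
\label{sec:relatedwork}
The AoI of queues with periodic and with random updates was compared in~\cite{kaul:aoi}. Measuring staleness by the number of missed changes of the source is also known as version age~\cite{yates:gossip}. Its mean is derived for renewal sources and multi-hop networks in~\cite{kaswan:renewal}.

Our delay estimate is the standard moment generating function (MGF) argument of the stochastic network calculus~\cite{chang:guarantees, fidler:mgf}, which~\cite{noroozi:doi} uses as well. Union and Chernoff bounds are applied to the AoI of periodic updates in~\cite{champati:periodic}. Kingman's inequality~\cite{kingman:martingale}, which appears only in our closing discussion, is applied to the peak AoI in~\cite{zhong:peakaoi}.

Comparing the sojourn time of one customer with an independent sum of later inter-arrival times is the idea behind the distributional form of Little's law, due to Haji and Newell~\cite{haji:relation}, see also~\cite{bertsimas:little}. Our deadline carries this idea over from arrivals to sensor events. The inverse relation between event counts and event times, and the restart of a renewal process at its first event after a fixed time, are textbook material~\cite[Ch.~4]{gallager:processes}.

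The closest work is~\cite{noroozi:doi}. The model, the theorem, and the use of an exponential Markov inequality all come from there, and our contribution is the shorter route. Noroozi and Fidler later studied hybrid triggers~\cite{noroozi:hybrid}. We have not been able to consult that article, and our comparisons refer to~\cite{noroozi:doi}.

\section{Sensor Model and Performance Metrics}
\label{sec:sensormodel}
We keep the notation of~\cite{noroozi:doi}. The MGF of a random variable $X$ is $\mathsf{M}_X(\theta) = \mathsf{E}[e^{\theta X}]$, where the value $\infty$ is allowed.

\subsection{Sensor Model}
The inter-event times $I(1), I(2), \dots$ are iid copies of a non-negative random variable $I$ that is not almost surely zero. Event $m$ occurs at time $E(m) = I(1) + \dots + I(m)$, with $E(0)=0$. The event count $C(t) = \max\{m \ge 0 : E(m) \le t\}$ is almost surely finite and satisfies
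\begin{equation}
C(t) \ge m \iff E(m) \le t .
\label{eq:inverse}
\end{equation}
The residual inter-event time is $J(t) = E(C(t)+1) - t$.

Message $n \ge 1$ enters the network at time $A(n) = nw$ in a time-triggered system with update interval $w > 0$, and at time $A(n) = E(n\alpha)$ in an event-triggered system with threshold $\alpha \in \mathbb{N}$. It leaves the network at time $D(n) \ge A(n)$. We write $A(\nu,n) = A(n) - A(\nu)$.

\subsection{Definition of Performance Metrics}
Delay, peak AoI, and peak DoI of message $n \ge 1$ are
\begin{align*}
T(n) &= D(n) - A(n), \\
\Delta(n) &= D(n+1) - A(n), \\
\Phi(n) &= C(D(n+1)) - C(A(n)).
\end{align*}
In a time-triggered system $\Delta(n) = w + T(n+1)$, so that
\begin{equation}
\mathsf{M}_{\Delta(n)}(\theta) = e^{\theta w}\, \mathsf{M}_{T(n+1)}(\theta).
\label{eq:shift}
\end{equation}

\section{Delay Statistics}
\label{sec:delay}
This section states the assumptions on the network and bounds the MGF of the delay.

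\subsection{Queueing Model}
\begin{definition}[Non-Anticipating Network]
\label{def:nonanticipating}
The network is non-anticipating if, for each $n \ge 1$, the delay $T(n)$ is independent of the sequence $(I(m))_{m > n\alpha}$ in the event-triggered case, and of the sequence $(I(m))_{m \ge 1}$ in the time-triggered case.
\end{definition}
These are the two independence properties that are invoked at the end of the respective parts of the proof of~\cite[Th.~1]{noroozi:doi}. They hold, e.g., for tandems of first-in first-out (fifo) queues with service times that are independent of the sensor.

\begin{definition}[Max-Plus Server, as in~\cite{noroozi:doi}]
\label{def:server}
The network is a max-plus server with service process $S(\nu,n)$ if
\begin{equation*}
D(n) \le \max_{1 \le \nu \le n} \{A(\nu) + S(\nu,n)\} \quad \text{for all } n \ge 1 .
\end{equation*}
\end{definition}

\subsection{Statistical Characterization}
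Fix $\theta > 0$. Service and arrivals have envelope parameters $\sigma_S$, $\rho_S$, and $\rho_A$, which may depend on $\theta$, if for all $n \ge \nu \ge 1$
\begin{equation}
\begin{aligned}
\mathsf{M}_{S(\nu,n)}(\theta) &\le e^{\theta(\sigma_S + \rho_S (n-\nu+1))}, \\
\mathsf{M}_{A(\nu,n)}(-\theta) &\le e^{-\theta \rho_A (n-\nu)} .
\end{aligned}
\label{eq:envelopes}
\end{equation}
The second line holds with equality for $\rho_A = w$ in a time-triggered system, and for $\rho_A = -(\alpha/\theta) \ln \mathsf{M}_I(-\theta)$ in an event-triggered system. We use these values throughout.

\begin{lemma}[MGF bound of the delay]
\label{lem:delay}
Let a max-plus server satisfy~\eqref{eq:envelopes} with $\rho_A > \rho_S$, and let $S(\nu,n)$ be independent of $A(\nu,n)$ for all $n \ge \nu \ge 1$. With $r = e^{-\theta(\rho_A - \rho_S)}$, we have for all $n \ge 1$
\begin{equation*}
\mathsf{M}_{T(n)}(\theta) \le B := \frac{e^{\theta(\sigma_S + \rho_S)}}{1-r} .
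\end{equation*}
\end{lemma}
\begin{proof}
Def.~\ref{def:server} gives $e^{\theta T(n)} \le \sum_{\nu=1}^n e^{\theta S(\nu,n)} e^{-\theta A(\nu,n)}$. By independence and~\eqref{eq:envelopes}, term $\nu$ has mean at most $e^{\theta(\sigma_S+\rho_S)} r^{n-\nu}$. Since $r<1$, these means add up to at most $B$.
\end{proof}

\section{DoI Bounds}
\label{sec:doi}
We now prove~\cite[Th.~1]{noroozi:doi}, writing $k$ for the threshold that is called $\Phi_{\varepsilon}$ there. We obtain the bounds both with the exact MGFs of delay and AoI and with their explicit estimates.

\subsection{Analysis}
\begin{theorem}[DoI bounds]
\label{th:doi}
Let the inter-event times be iid and the network be non-anticipating. Fix $n \ge 1$ and $\theta > 0$, and let $q = \mathsf{M}_I(-\theta)$.

A time-triggered system satisfies, for all integers $k \ge 0$,
\begin{equation}
\mathsf{P}[\Phi(n) > k] \le \mathsf{M}_{\Delta(n)}(\theta)\, \mathsf{M}_{J(A(n))}(-\theta)\, q^{k} .
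\label{eq:tt}
\end{equation}

An event-triggered system satisfies, for all integers $k \ge \alpha - 1$,
\begin{equation}
\mathsf{P}[\Phi(n) > k] \le \mathsf{M}_{T(n+1)}(\theta)\, q^{k-\alpha+1} .
\label{eq:et}
\end{equation}

If the assumptions of Lem.~\ref{lem:delay} hold as well, the first factor may be replaced by $e^{\theta w} B$ in~\eqref{eq:tt} and by $B$ in~\eqref{eq:et}.
\end{theorem}

These are exactly the constants of~\cite[Lem.~1]{noroozi:doi}. The delay constant there is $B$. The AoI constant of the time-triggered system is written as the right-hand side of
\begin{equation*}
e^{\theta w} B = \frac{e^{\theta(\sigma_S + 2\rho_S)}}{1-r} + e^{\theta(\sigma_S + \rho_S + w)} ,
\end{equation*}
an identity that follows from $\frac{1}{1-r} = \frac{r}{1-r} + 1$ and $e^{\theta w} r = e^{\theta \rho_S}$.

\begin{proof}
Let $c = n\alpha$ in the event-triggered case and $c = C(nw)$ in the time-triggered case, so that $C(A(n)) \ge c$. Give message $n+1$ the deadline
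\begin{equation*}
G = E(c+k+1) - A(n+1),
\end{equation*}
measured from the time at which it is sent. If $\Phi(n) > k$, then $C(D(n+1)) \ge c+k+1$, which by~\eqref{eq:inverse} means $T(n+1) \ge G$.

The deadline is a function of the inter-event times. In the event-triggered case it involves only those with index above $(n+1)\alpha$, because $k \ge \alpha-1$. By Def.~\ref{def:nonanticipating} it is therefore independent of $T(n+1)$, and Markov's inequality for $e^{\theta(T(n+1)-G)}$ gives
\begin{equation}
\begin{aligned}
\mathsf{P}[\Phi(n) > k] &\le \mathsf{P}[T(n+1) \ge G] \\
&\le \mathsf{M}_{T(n+1)}(\theta)\, \mathsf{M}_G(-\theta).
\end{aligned}
\label{eq:deadline}
\end{equation}
It remains to compute $\mathsf{M}_G(-\theta)$.

\paragraph{Event-triggered system}
Here $G = E(n\alpha+k+1) - E(n\alpha+\alpha)$ is a sum of $k-\alpha+1$ inter-event times. Thus $\mathsf{M}_G(-\theta) = q^{k-\alpha+1}$, which proves~\eqref{eq:et}.

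\paragraph{Time-triggered system}
On the event $\{c=i\}$ we have
\begin{equation*}
G = J(nw) - w + I(i+2) + \dots + I(i+k+1).
\end{equation*}
The variable $e^{-\theta J(nw)} 1_{\{c=i\}}$ is determined by $I(1), \dots, I(i+1)$, so it is independent of the last $k$ summands. Hence
\begin{align*}
\mathsf{M}_G(-\theta) &= \sum_{i \ge 0} e^{\theta w}\, \mathsf{E}\bigl[e^{-\theta J(nw)} 1_{\{c=i\}}\bigr]\, q^k \\
&= e^{\theta w}\, \mathsf{M}_{J(nw)}(-\theta)\, q^k .
\end{align*}
Together with~\eqref{eq:shift}, this proves~\eqref{eq:tt}.

The last claim of the theorem is Lem.~\ref{lem:delay} combined with~\eqref{eq:shift}.
\end{proof}

\subsection{Discussion}
The proof is complete at this point, and it does not depend on the following remarks.

\paragraph{Steps that are saved}
The proof in~\cite{noroozi:doi} solves for the value of $\Phi(n)$. In the time-triggered case this takes an auxiliary formula for $C(t+\tau)$ as a maximum over partial sums with random limits and an indicator term. A tail bound only asks whether one particular event has occurred, and~\eqref{eq:inverse} answers this directly for both policies. Further, the deadline is always compared with the delay. This removes the max-plus inequality for the AoI, the upper arrival envelope, and the AoI part of~\cite[Lem.~1]{noroozi:doi}. That part also covers random arrivals, a case that the theorem does not use and that we do not reprove.

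\paragraph{Role of independence}
With exact MGFs, Def.~\ref{def:nonanticipating} cannot simply be omitted. Let $\alpha=1$, let $I$ be uniform on $\{1,2\}$, and let $T(n) = 1_{\{I(n+1)=1\}}$. This is a max-plus server with $S(\nu,n) = n-\nu+1$, and Lem.~\ref{lem:delay} applies for every $\theta>0$. Yet $\mathsf{P}[\Phi(n)>1] = 1/2$, whereas the right-hand side of~\eqref{eq:et} for $k=1$ is $(1+e^{-\theta})^2/4$, which is below $1/2$ at $\theta=1$.

The bounds with the constants $B$ and $e^{\theta w}B$ do hold without Def.~\ref{def:nonanticipating} if the assumptions of Lem.~\ref{lem:delay} are met and the process $S$ is independent of the sensor. To see this, postpone each departure to $\max_{1 \le \nu \le n}\{A(\nu)+S(\nu,n)\}$. This cannot decrease $\Phi(n)$, and it yields a non-anticipating max-plus server with the same $S$, to which Th.~\ref{th:doi} applies.

\paragraph{Other delay bounds}
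Suppose that the network is non-anticipating and that $\mathsf{P}[T(n+1) \ge x] \le b e^{-\theta x}$ for all real $x$. Conditioning on $G$ in the first line of~\eqref{eq:deadline} gives $\mathsf{P}[\Phi(n)>k] \le b\, \mathsf{M}_G(-\theta)$, so that $b$ can take the place of $B$.

As an example, take a single, initially empty, work-conserving fifo queue whose service times are iid copies of $L$ and independent of the sensor. Here $r = \mathsf{M}_L(\theta) \mathsf{M}_{A(1,2)}(-\theta)$ and $B = \mathsf{M}_L(\theta)/(1-r)$. Kingman's inequality~\cite{kingman:martingale} states that the waiting time $W$ of any message satisfies $\mathsf{P}[W \ge x] \le e^{-\theta x}$ for all $x$ whenever $r \le 1$. Adding the independent service time of the message gives $b = \mathsf{M}_L(\theta)$. For this queue, the factor $1/(1-r)$ can therefore be dropped from both DoI bounds.

\section{Conclusions}
\label{sec:conclusion}
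We reproved the DoI bounds of Noroozi and Fidler for iid inter-event times and non-anticipating networks. A large DoI implies that one message misses a deadline that is independent of its delay. The network thus enters the bounds only through the MGF of that delay, and the remaining factor is the Laplace transform of the deadline. For the two sampling policies, evaluating this transform gives the two statements of the theorem.

\end{document}
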